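# A short analysis of packing-based algorithms for $k$-set cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athanassopoulos, Caragiannis, and Kaklamanis showed that set packing combined with semi-local optimization approximates unweighted $k$-set cover, for every fixed $k\ge 6$, within a factor that approaches $H_k-0.5902$ as $k$ grows. Their analysis uses a factor-revealing linear program. We prove the same bounds, for the same algorithms and the same values of $k$, by a short counting argument. We record one number per phase, its *deficit*. A packing phase forces two consecutive deficits to have a large sum, and the main bound follows by adding up the deficits in pairs.

## 1 Introduction

In unweighted set cover, we are given a finite set $V$ and a collection $\mathcal S$ of subsets whose union is $V$, and we wish to cover $V$ with as few members of $\mathcal S$ as possible. In $k$-set cover, each member has at most $k$ elements. We treat $k$ as a constant and assume, at no loss, that $\mathcal S$ is closed under subsets.

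The greedy algorithm has approximation ratio $H_k=1+\frac12+\dots+\frac1k$ [7, 10], and a hardness result of Trevisan [11] leaves room for improvement only in lower-order terms. Better treatments of the small sets led to the ratios $H_k-1/6$ (Goldschmidt, Hochbaum, and Yu [4]), $H_k-1/3$ (Halldórsson [5]), $H_k-1/2$ (Duh and Fürer [2]), and about $H_k-0.5026$ for $k\ge4$ (Levin [8]).

Athanassopoulos, Caragiannis, and Kaklamanis [1] improved the treatment of the large sets, selecting them with the packing algorithm of Hurkens and Schrijver [6]. Their ratio approaches $H_k-0.5902$. They bound it by a linear program with $\Theta(k^2)$ variables, which record the set sizes in an optimal cover of each residual instance. They then construct dual solutions and verify their feasibility. Levin and Yovel [9] applied this method to a uniform variant of the problem. Fürer and Yu [3] combined it with an intricate analysis of restricted packings, and obtained a ratio approaching $H_k-0.6402$ for a different algorithm.

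We give a direct proof of both main theorems of [1]. Let $m$ be the optimum. When the phase that selects sets of size $i$ begins, at most $im$ elements are uncovered. Write their number as $im-d_i$ and call $d_i$ the *deficit*. The argument rests on two observations.

- The cost is at most the bound of Duh and Fürer minus a positive combination of deficits.
- A packing phase $i$ guarantees $d_{i-1}+d_i\ge(1-\epsilon)m$.

Hence each of the pairs $(d_5,d_6),(d_7,d_8),\dots$ saves at least $(1-\epsilon)m$ times the smaller of its two coefficients. These savings add up to the main bound of [1].

Our inequalities for single phases are aggregated forms of the constraints in [1]. The simplification is that one number per phase suffices, so that pairing replaces the construction and verification of dual solutions. We also prove the properties of semi-local optimization that [1] imports from [2]. The packing theorem of [6] is quoted, as it is in [1], but only to implement the algorithms in polynomial time.

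Section 2 describes the algorithms and states the results. Section 3 gives the inequalities on deficits, Section 4 proves the theorems, and Section 5 notes some further consequences.

## 2 Algorithm description

A *cover* of $U\subseteq V$ will mean a partition of $U$ into nonempty members of $\mathcal S$. An *$i$-set* is a member of $\mathcal S$ with $i$ elements. It is *small* if $i\in\{1,2\}$ and *large* if $i\ge3$. We write $\sigma(U)$ for the minimum number of 1-sets in a cover of $U$.

One cover is *better* than another if it has fewer sets, or equally many sets and fewer 1-sets. A cover is *semi-locally optimal* if no better cover arises from deleting at most one large set, inserting at most two large sets, and changing the small sets arbitrarily. The *semi-local $(2,1)$-optimization* algorithm of [2] makes such improvements until none is left. It takes polynomial time, since a maximum matching gives the best small sets for any choice of large sets.

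The next two properties, and the graph used to prove the second, come from [2]. A reader who knows them may skip the proof.

**Theorem 1 (Duh and Fürer [2]).** *Let $\mathcal B$ be a semi-locally optimal cover of $U$, and let $\mathcal O$ be any cover of $U$. Then:*

*(a) $\mathcal B$ has at most $|\mathcal O|$ small sets.*

*(b) $\mathcal B$ has no more 1-sets than $\mathcal O$. Hence it has exactly $\sigma(U)$ of them.*

*Proof.* (a) We prove a stronger claim: every family $\mathcal F$ of small sets of $\mathcal B$ meets at least $|\mathcal F|$ sets of $\mathcal O$. Take a minimal counterexample $\mathcal F$. Without any one of its members, it still meets at least $|\mathcal F|-1$ sets. So $\mathcal F$ meets exactly $|\mathcal F|-1$ sets of $\mathcal O$, and each of them meets at least two members of $\mathcal F$. Their intersections with $\bigcup\mathcal F$ have size at least 2 and total size at most $2|\mathcal F|$, so at most two are large. Replacing $\mathcal F$ by these intersections is an improvement, a contradiction.

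(b) Form a multigraph with vertex set $\mathcal O$ in which each 2-set of $\mathcal B$ joins the sets containing its two elements. Loops are allowed. Consider a component that contains a 1-set $\{x\}$ of $\mathcal B$, and let it have $c$ vertices. It has at least $c-1$ edges and, by the claim, contains at most $c$ small sets of $\mathcal B$. Thus it is a tree and contains no other 1-set of $\mathcal B$. It suffices to show that one of its vertices is a 1-set.

Root the tree at the vertex $O_0\ni x$, and follow a path $O_0,\dots,O_r$ to a vertex without children. The set $\{x\}$ and the $r$ edges of the path together contain two elements of each of $O_0,\dots,O_{r-1}$ and one element $z$ of $O_r$. No other small set of $\mathcal B$ meets $O_r$.

Suppose that $O_r$ has a second element $y$. Then $y$ lies in a large set $T\in\mathcal B$. Replace $T$ by $T\setminus\{y\}$, and replace those $r+1$ small sets by $\{y,z\}$ and the $r$ pairs inside $O_0,\dots,O_{r-1}$. This improvement keeps the number of sets and removes a 1-set, a contradiction. Hence $O_r=\{z\}$. ∎

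**Theorem 2 (Hurkens and Schrijver [6]).** *For fixed $i\ge3$ and $\epsilon>0$, local search finds in polynomial time, in any family of $i$-element sets, a maximal collection of disjoint sets whose size is at least $\frac{2-\epsilon}{i}$ times the maximum.*

Fix $0<\epsilon<1$. The algorithms of [1] run phases $i=k,k-1,\dots$ in this order. Let $V_i$ be the set of elements still uncovered when phase $i$ begins, so that $V_k=V$. There are three kinds of phases.

> **Packing phase $i$.** Select a maximal collection of disjoint $i$-sets in $V_i$ whose size is at least $\frac{2-\epsilon}{i}$ times the maximum.
>
> **Restricted phase $i$.** Select a collection of disjoint $i$-sets in $V_i$ that is maximal subject to $\sigma(V_{i-1})\le\sigma(V_i)$.
>
> **Semi-local phase $i$.** Cover $V_i$ by semi-local $(2,1)$-optimization and stop.

By Theorem 1(b), $\sigma(U)$ is the number of 1-sets that semi-local optimization produces on $U$. The condition in a restricted phase is therefore the rule of [1, 2] that the number of 1-sets in the final solution must not grow, and it can be tested in polynomial time.

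> **Algorithm $\mathrm{PRSLI}_{k,5}$.** Run packing phases $k,\dots,6$, restricted phases $5$ and $4$, and semi-local phase $3$.
>
> **Algorithm $\mathrm{PSLI}_{k,4}$.** Run packing phases $k,\dots,5$ and semi-local phase $4$.

We prove the following statements, which are Theorems 6 and 5 of [1], respectively. The first is the main result of that paper.

**Theorem 3.** *The approximation ratio of $\mathrm{PRSLI}_{k,5}$ is at most*

$$
\begin{cases}
\frac{461}{240}+\epsilon & \text{for } k=6,\\[2pt]
2H_k-H_{(k-1)/2}-\frac{77}{60}+\epsilon & \text{for odd } k\ge7,\\[2pt]
2H_k-H_{k/2}-\frac{77}{60}+\frac2k-\frac1{k-1}+\epsilon & \text{for even } k\ge8.
\end{cases}
$$

**Theorem 4.** *The approximation ratio of $\mathrm{PSLI}_{k,4}$ is at most*

$$
\begin{cases}
2H_k-H_{(k-1)/2}-\frac{11}{9}+\epsilon & \text{for } k\in\{5,7,9,11,13\},\\[2pt]
H_{k/2}+\frac16+\epsilon & \text{for even } k\ge6,\\[2pt]
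H_{(k-1)/2}+\frac16+\frac2k-\frac1{k-1}+\epsilon & \text{for odd } k\ge15.
\end{cases}
$$

The bound in Theorem 3 is $H_k-c+O(1/k)+\epsilon$, where $c=\frac{77}{60}-\ln2\approx0.5902$.

## 3 Analysis through deficits

Consider either algorithm, and let $m$ be the size of a minimum cover of $V$. A restricted phase $i$ may leave $i$-sets among the uncovered elements. We first show that a minimum cover of those elements does not need them. The proof uses a cover that minimizes both the number of sets and the number of 1-sets, a device also used in [3].

**Lemma 1.** *For every phase $i$, the set $V_i$ has a cover with at most $m$ sets, each of size at most $i$.*

*Proof.* Let $\mathcal O$ be a best cover of $V_i$. Closure under subsets gives $|\mathcal O|\le m$. A best cover is semi-locally optimal, so $\mathcal O$ has exactly $\sigma(V_i)$ 1-sets.

Suppose that $T\in\mathcal O$ has size $j>i$. All elements of $T$ are uncovered at the end of phase $j$. If that was a packing phase, this contradicts maximality. Otherwise, phases $j,\dots,i+1$ are all restricted. The sets selected in phases $j-1,\dots,i+1$, if any, together with $\mathcal O\setminus\{T\}$ form a cover of $V_{j-1}\setminus T$. Therefore

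$$\sigma(V_{j-1}\setminus T)\le\sigma(V_i)\le\sigma(V_j).$$

So $T$ could have been added in phase $j$, again contradicting maximality. ∎

Define the *deficit* of phase $i$ by

$$d_i=im-|V_i|.$$

A phase $i$ other than the last covers exactly $|V_i|-|V_{i-1}|=m-d_i+d_{i-1}$ elements.

**Lemma 2.** *Every phase $i$ satisfies*

$$d_i\ge(i-1)\,\sigma(V_i)\ge0, \tag{1}$$

*and every packing phase $i$ satisfies*

$$d_{i-1}+d_i\ge(1-\epsilon)m. \tag{2}$$

*Proof.* Pad the cover of Lemma 1 with empty sets until it has $m$ members. Then $d_i$ is the sum of the nonnegative integers $i-|T|$ over its members $T$. Each 1-set contributes $i-1$, which proves (1).

At most $d_i$ terms of this sum are nonzero, so $V_i$ contains at least $m-d_i$ disjoint $i$-sets. A packing phase thus covers

$$m-d_i+d_{i-1}\ge(2-\epsilon)(m-d_i)$$

elements. This says that $d_{i-1}+(1-\epsilon)d_i\ge(1-\epsilon)m$, and (2) follows. ∎

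Next we bound the number $\mathrm{ALG}$ of sets selected. Let $q\in\{3,4\}$ be the index of the semi-local phase and $\mathcal B$ its cover, with $b_1$ 1-sets and $b_2$ 2-sets. Counting elements as in [2] and applying Theorem 1, we have

$$3|\mathcal B|\le|V_q|+(b_1+b_2)+b_1\le|V_q|+m+\sigma(V_q).$$

Adding the sets of the earlier phases gives

$$\mathrm{ALG}\le\frac{(q+1)m-d_q+\sigma(V_q)}{3}+\sum_{i=q+1}^{k}\frac{m-d_i+d_{i-1}}{i}. \tag{3}$$

## 4 Proofs of main theorems

Put $w_i=\frac1i-\frac1{i+1}=\frac1{i(i+1)}$. To write the bounds in closed form, we use two identities, each immediate by induction on $n$:

$$w_6+w_8+\dots+w_{n-1}=\tfrac{47}{60}-H_n+H_{(n-1)/2}\qquad(n\ge5\text{ odd}), \tag{4}$$

$$w_5+w_7+\dots+w_{n-1}=H_n-H_{n/2}-\tfrac7{12}\qquad(n\ge4\text{ even}). \tag{5}$$

**Proof of Theorem 3.** Let $s=\sigma(V_3)$. The restricted phases ensure that $s\le\sigma(V_4)\le\sigma(V_5)$, so (1) gives

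$$\frac s3=\frac{2s}{12}+\frac{3s}{20}+\frac{4s}{240}\le w_3d_3+w_4d_4+\frac{d_5}{240}.$$

Substitute this in (3) with $q=3$ and collect terms:

$$\mathrm{ALG}\le\Big(H_k-\frac12\Big)m-\Big[\frac7{240}d_5+\sum_{i=6}^{k-1}w_id_i+\frac{d_k}{k}\Big]. \tag{6}$$

Group the deficits in the bracket into the pairs $(d_5,d_6),(d_7,d_8),\dots$, discarding $d_k$ if $k$ is odd. By (1) and (2), each pair contributes at least $(1-\epsilon)m$ times its smaller coefficient. Since $\frac7{240}>w_6>w_7>\cdots$ and $\frac1k>w_{k-1}$, the smaller coefficients sum to

$$
g=\begin{cases}
\frac7{240} & \text{for } k=6,\\
w_6+w_8+\dots+w_{k-1} & \text{for odd } k\ge7,\\
(w_6+w_8+\dots+w_{k-2})+w_{k-1} & \text{for even } k\ge8.
\end{cases}
$$

As $g<1$, the ratio is at most $H_k-\frac12-g+\epsilon$. For $k=6$ this is $\frac{461}{240}+\epsilon$. The other two bounds follow from (4) with $n=k$ and $n=k-1$, respectively. ∎

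**Proof of Theorem 4.** By (1), $\sigma(V_4)\le d_4/3$. Since $\frac13-\frac19-\frac15=\frac1{45}$, inequality (3) with $q=4$ gives

$$\mathrm{ALG}\le\Big(H_k-\frac5{12}\Big)m-\Big[\frac{d_4}{45}+\sum_{i=5}^{k-1}w_id_i+\frac{d_k}{k}\Big]. \tag{7}$$

Let $D=(1-\epsilon)m$. For $k=5$, the bracket is at least $D/45$ by (2).

For $k\ge6$, we regard the $d_i$ simply as nonnegative numbers satisfying (2), and push any excess toward smaller coefficients. First replace $d_4$ by $\min\{d_4,D\}$. Then, for $i=5,\dots,k-2$ in turn, lower $d_i$ to $D-d_{i-1}$ and add the amount removed to $d_{i+1}$. These steps preserve nonnegativity and (2). They do not increase the bracket, because $w_{i+1}<w_i$.

Afterwards, $d_4,\dots,d_{k-2}$ alternate between $yD$ and $(1-y)D$ for some $y\in[0,1]$, and the pair $(d_{k-1},d_k)$ contributes at least $w_{k-1}D$. So the bracket is at least $gD$, where

$$g=w_{k-1}+\min\Big\{\frac1{45}+\sum_{\substack{6\le i\le k-2\\ i\text{ even}}}w_i,\ \sum_{\substack{5\le i\le k-2\\ i\text{ odd}}}w_i\Big\}.$$

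Let $A_r=\sum_{i=5}^r(-1)^{i+1}w_i$. The first entry of the minimum is the smaller one exactly when $A_{k-2}>\frac1{45}$. In this alternating series, the sums with odd $r$ decrease and exceed all those with even $r$. Moreover,

$$A_{11}=\frac{16}{693}>\frac1{45}>\frac{799}{36036}=A_{13}.$$

Including the case $k=5$, we may therefore take

$$
g=\begin{cases}
\frac1{45}+(w_6+w_8+\dots+w_{k-1}) & \text{for } k\in\{5,7,9,11,13\},\\
w_5+w_7+\dots+w_{k-1} & \text{for even } k\ge6,\\
(w_5+w_7+\dots+w_{k-2})+w_{k-1} & \text{for odd } k\ge15.
\end{cases}
$$

As $g<1$, the ratio is at most $H_k-\frac5{12}-g+\epsilon$. Identities (4) and (5) turn this into the stated bounds. ∎

## 5 Extensions

The proof of Theorem 3 uses (2) only for even $i$. Its bounds therefore remain valid if each odd packing phase selects an arbitrary maximal collection of disjoint $i$-sets. If all packing phases do so, then (6) and (7) still hold, and dropping the brackets recovers the ratios $H_k-1/2$ and $H_k-5/12$ of [2].

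Theorem 3 also holds if semi-local optimization uses only sets of size at most 3, as it does in [3]. In that case, apply Theorem 1 to this subcollection of $\mathcal S$. It contains the cover of $V_3$ given by Lemma 1, and it has the same function $\sigma$, because every larger set splits into 2-sets and 3-sets. Thus (3) is unchanged.

We have not addressed the stronger bound of Fürer and Yu [3], which depends on their analysis of local search inside the restricted phases.

## References

1. S. Athanassopoulos, I. Caragiannis, and C. Kaklamanis. Analysis of approximation algorithms for $k$-set cover using factor-revealing linear programs. *Theory of Computing Systems* 45(3):555–576, 2009. Extended abstract in FCT 2007, whose theorem numbers we use.
2. R. Duh and M. Fürer. Approximation of $k$-set cover by semi-local optimization. *Proc. 29th STOC*, 256–264, 1997.
3. M. Fürer and H. Yu. Packing-based approximation algorithm for the $k$-set cover problem. *Proc. ISAAC*, 484–493, 2011. arXiv:1109.3418.
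4. O. Goldschmidt, D. S. Hochbaum, and G. Yu. A modified greedy heuristic for the set covering problem with improved worst case bound. *Information Processing Letters* 48(6):305–310, 1993.
5. M. M. Halldórsson. Approximating $k$-set cover and complementary graph coloring. *Proc. 5th IPCO*, LNCS 1084, 118–131, 1996.
6. C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics* 2(1):68–72, 1989.
7. D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences* 9(3):256–278, 1974.
8. A. Levin. Approximating the unweighted $k$-set cover problem: greedy meets local search. *SIAM Journal on Discrete Mathematics* 23(1):251–264, 2009.
9. A. Levin and U. Yovel. Uniform unweighted set cover: the power of non-oblivious local search. arXiv:0906.1557, 2009.
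10. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4):383–390, 1975.
11. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *Proc. 33rd STOC*, 453–461, 2001.
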